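# Two broadcast numbers steer consensus-based multi-agent reinforcement learning to any policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single malicious agent can make a consensus-based multi-agent reinforcement learning (MARL) network optimize an objective of its choice. We ask which *policies* such an agent can install, given that it communicates only through a few shared feature weights. Fixed objectives can stabilize only a null set of policies. In contrast, we show that for almost every choice of reward features, an adversary that slowly varies two of the weights makes the network converge almost surely to any prescribed interior policy. Two weights suffice regardless of the number of states and policy parameters. The effect relies on the interaction between agents: the underlying controllability property can fail for a lone softmax learner, whatever its features.

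## I. Introduction

In cooperative MARL, agents with private rewards learn a joint policy that serves the team. In the actor-critic method of Zhang et al. [1, Algorithm 2], each agent keeps its policy to itself and averages the weights of a linear reward model and a linear critic with its neighbors. Figura, Kosaraju, and Gupta [2] showed that one agent that skips the averaging imposes its own weights, and hence its own objective, on the network. Their result led to resilient variants of the algorithm [3], [4].

This adversary nevertheless acts through a narrow channel. It cannot write to any cooperative actor, and every objective it announces must be expressed in the shared features. Usual methods for poisoning or steering learners adjust the rewards of individual actions or state-action pairs separately [5]–[7]. In linear Markov decision processes, the feature geometry can rule out cheap poisoning toward a given target [8]. One might therefore expect a small feature set to limit what a captured network can be made to do.

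In this paper, we show that generically it imposes no limit. Once the adversary controls the consensus value, the mean actor dynamics form a control system without drift. Our central result is that, for almost every pair of reward features, the Lie brackets of the two associated policy gradients span the parameter space at *every* point. We then construct an attack under which the stochastic, projected algorithm converges almost surely to any interior target. The adversary sends arbitrarily small messages, preserves asymptotic consensus, and never observes the policy parameters.

Lie brackets have been applied to learning dynamics before. Raju and Krishnaprasad [9] give controllability conditions for replicator equations with modulated fitness. The closest work is that of Zhang, Du, and Dong [10], in which one player steers continuous-time regularized learners. For several learners, their theorems take the Lie rank condition as a hypothesis, and they concern reachability from a known initial state rather than convergence. We prove the rank condition for policy gradients in all dimensions and obtain convergence of the sampled algorithm.

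Lobry [11] proved that a generic pair of smooth vector fields is controllable. That theorem perturbs derivatives of high order freely, whereas policy gradients form a finite-dimensional family. Indeed, Section IV gives a family of policy gradients that contains no controllable pair.

Section II describes the model. Section III contains the assumptions, the attack, and the proofs. Section IV gives examples.

*Notation.* Norms are Euclidean, and $K$ denotes a constant that may change between lines. The degree of the minimal polynomial of a matrix $H$ is $\mu(H)$. A *cone* is the common zero set of homogeneous complex polynomials of positive degree, and its dimension is the complex dimension. The *rank* of two vector fields at a point is the dimension of the span of the fields and all their iterated Lie brackets at that point.

## II. Background

### A. Networked Markov decision process

The state set $\mathcal S$ and the joint action set $\mathcal A=\prod_i\mathcal A^i$ are finite, and transitions follow $p(s'|s,a)$. The network consists of cooperative agents $i\in\mathcal N^+$ and one adversary $j$. A cooperative agent uses a policy $\pi^i(a^i|s;\theta^i)$ with $\theta^i\in\Theta^i\subset\mathbb R^{n_i}$ and score $\psi^i=\nabla_{\theta^i}\log\pi^i$. We stack these parameters as $\theta\in\Theta\subset\mathbb R^n$. The adversary plays a fixed stationary policy, so it attacks through its messages alone.

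Let $\pi(a|s;\theta)$ be the product policy, $P_\theta$ its transition matrix, and $d_\theta$ the stationary distribution. Put $\omega_\theta(s,a)=d_\theta(s)\pi(a|s;\theta)$.

The agents share reward features $f(s,a)\in\mathbb R^M$ and critic features $\varphi(s)\in\mathbb R^L$, with weights $z^i=(\lambda^i,v^i)$. Let $\mathcal F_t$ be the history just before $a_t$ is drawn. Given $\mathcal F_t$, we have $a_t\sim\pi(\cdot|s_t;\theta_t)$ and $s_{t+1}\sim p(\cdot|s_t,a_t)$. Each cooperative agent receives $r^i_{t+1}$ and runs [2, Algorithm 1]:

$$
\begin{aligned}
\tilde\lambda^i_t&=\lambda^i_t+\alpha_{v,t}\big(r^i_{t+1}-f(s_t,a_t)^T\lambda^i_t\big)f(s_t,a_t),\\
\tilde v^i_t&=v^i_t+\alpha_{v,t}\big(r^i_{t+1}+(\gamma\varphi(s_{t+1})-\varphi(s_t))^Tv^i_t\big)\varphi(s_t),\\
\Delta^i_t&=f(s_t,a_t)^T\lambda^i_t+(\gamma\varphi(s_{t+1})-\varphi(s_t))^Tv^i_t,\\
\theta^i_{t+1}&=\Gamma^i\big(\theta^i_t+\alpha_{\theta,t}\Delta^i_t\psi^i_t\big),\qquad
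z^i_{t+1}=\textstyle\sum_k c_t(i,k)\tilde z^k_t .
\end{aligned}\tag{1}
$$

Here $\Gamma^i$ is the Euclidean projection onto $\Theta^i$. As in [2], the adversary ignores incoming messages, may compromise its own updates, and sends the same $\tilde z^j_t$ to all neighbors.

### B. Objective

The adversary selects $\theta^*$ and wants $\theta_t\to\theta^*$. For a function $g$ on $\mathcal S\times\mathcal A$, define the vector field

$$
X_g(\theta)=\sum_s d_\theta(s)\,\nabla_\theta\sum_a\pi(a|s;\theta)g(s,a).\tag{2}
$$

If all agents hold the weights $(\lambda,v)$, the mean actor dynamics in the interior of $\Theta$ are

$$
\dot\theta=\sum_{l=1}^M\lambda_lX_{f_l}(\theta)+\sum_{l=1}^Lv_lX_{\varphi'_l}(\theta),\tag{3}
$$

where $\varphi'_l(s,a)=\gamma\sum_{s'}p(s'|s,a)\varphi_l(s')$. The adversary thus has $M+L$ inputs with which to control $n$ parameters.

## III. Multi-agent actor-critic algorithm under steering attacks

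### A. Assumptions

**Assumption 1.** Each $\Theta^i$ is compact and convex with nonempty interior. On an open convex neighborhood $\Omega$ of $\Theta$, the cooperative policies are positive and real analytic, distinct parameters give distinct policies, and $P_\theta$ is irreducible.

Let $\mathcal T^i_s(\theta)\subset\mathbb R^n$ be the span of the scores of agent $i$ at state $s$, placed in that agent's block of coordinates.

**Assumption 2.** For every $\theta\in\Omega$, some basis of $\mathbb R^n$ can be partitioned into pairs and triples with the following property. The vectors of each group lie in spaces $\mathcal T^i_s(\theta)$ of distinct agents $i$ at a common state $s$.

**Assumption 3.** The rewards are uniformly bounded. The initial parameters are deterministic, with $\theta_0\in\Theta$. The step sizes are deterministic and positive, $\alpha_{\theta,t}$ is nonincreasing, $\sum_t\alpha_{\theta,t}=\infty$, and $\sum_t(\alpha_{v,t}^2+\alpha_{\theta,t}^2)<\infty$.

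**Assumption 4.** The matrices $C_t=[c_t(i,k)]$ are nonnegative and row stochastic, with $c_t(j,j)=1$. There are $B\ge1$ and $\eta>0$ such that $\chi_t=\min_i(C_{t+B-1}\cdots C_t)(i,j)$ satisfies $\mathbb E[\chi_t|\mathcal F_t]\ge\eta$ for all $t$.

Assumption 4 says that the adversary's messages reach everyone. It holds for any fixed connected graph with fixed positive weights. Assumption 2 holds in the following standard cases, provided $|\mathcal N^+|\ge2$.

1. *The agents use the same identifiable log-linear policy class.* This includes tabular softmax with logits summing to zero. The score space at each state is then independent of the agent and of its parameter. Choose a basis of $\mathbb R^{n_i}$ from these spaces, and split the agents' copies of each basis vector into pairs and triples.
2. *The state is a product of local states, and each policy depends only on its agent's local state.* We also require equal $n_i$ and nonsingular Fisher matrices. Each agent then has a basis of scores, and any scores of distinct agents occur together at some global state.

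### B. Attack algorithm

Let $M\ge2$ and $X=[X_{f_1},X_{f_2}]$. Let $\Psi(\theta,u)$ be the value at time one of the solution of

$$
\dot x=X(x)u(\tau),\qquad x(0)=\theta.\tag{4}
$$

Let $\mathcal U$ be the set of 1-Lipschitz functions $u:[0,1]\to\mathbb R^2$ with $u(0)=u(1)=0$. It is compact in the uniform norm. For an interior target $\theta^*$, put

$$
U(\theta)=\|\theta-\theta^*\|^2,\quad G(\theta)=2(\theta-\theta^*)^TX(\theta),\quad \varrho(\theta)=\varepsilon\min\{1,\|\theta-\theta^*\|\}.
$$

Let $\Theta$ contain the closed ball of radius $\rho>0$ about $\theta^*$. Let $\Lambda$ be a Lipschitz constant of $X$ and $G$ on a compact convex neighborhood $\Theta'\subset\Omega$ of $\Theta$. We take any $\varepsilon>0$ so small that

$$
\Lambda\varepsilon e^{\Lambda\varepsilon}\le2\rho\tag{5}
$$

and that solutions of (4) from $\Theta$ with $\|u\|_\infty\le\varepsilon$ stay in $\Theta'$ up to time one.

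Let $T_t=\sum_{r<t}\alpha_{\theta,r}$ and $t_k=\min\{t:T_t\ge k\}$. *Phase* $k$ consists of the steps $t_k\le t<t_{k+1}$.

> **Algorithm 1: Steering attack**
>
> **Listen** ($k$ even). Set $u_k=0$.
>
> **Push** ($k$ odd). From the preceding phase, compute
> $$\hat\omega_k(s,a)=\sum_{t_{k-1}\le t<t_k}\alpha_{\theta,t}\,1\{s_t=s,a_t=a\}.$$
> Choose, by Borel selections,
> $$\hat\theta_k\in\arg\min_{\theta\in\Theta}\|\omega_\theta-\hat\omega_k\|,\qquad u_k\in\arg\min_{u\in\varrho(\hat\theta_k)\mathcal U}U(\Psi(\hat\theta_k,u)).$$
>
> **Send.** For $t$ in phase $k$, let $\ell_t=u_k(T_t-k)\in\mathbb R^2$. At step $t-1$, transmit $\tilde z^j_{t-1}=z^j_t=(\ell_t,0,\dots,0)$.

The adversary knows $p$, the two features, the policy classes, and the actor step sizes. It observes states and actions, as every agent does. It needs no knowledge of the rewards, the graph, or $\theta_t$.

### C. Convergence analysis

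In the attack of [2], the adversary has a fixed reward, and the limiting actor dynamics are (3) with weights $(\lambda_\theta,v_\theta)$ that depend smoothly on $\theta$. Brockett's necessary condition [12] severely restricts all such attacks.

**Theorem 1.** *Let Assumption 1 hold and $M+L<n$. There is a Lebesgue null set $\Theta_0\subset\Theta$ such that no $C^1$ choice of weights $\theta\mapsto(\lambda_\theta,v_\theta)$ makes a point of $\Theta\setminus\Theta_0$ an asymptotically stable equilibrium of (3).*

*Proof.* The $n\times(M+L)$ matrix of the fields in (3) is analytic on $\Omega$. Let $\Theta_0$ consist of $\partial\Theta$ and the null set on which this matrix has less than its maximal rank. Near any other point, its range is a proper subspace that varies continuously. Hence some fixed vector $w$ lies in none of the nearby ranges, and the right side of (3) never equals a nonzero multiple of $w$ there. By [12], however, a $C^1$ vector field maps every neighborhood of an asymptotically stable equilibrium onto a neighborhood of zero. ∎

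Time-varying weights behave very differently. Call a real pair $(f_1,f_2)$ *steering* if $X_{f_1},X_{f_2}$ have rank $n$ at every point of $\Theta$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $\mathcal R\subset\mathbb R^{\mathcal S\times\mathcal A}$ be any linear space containing all functions of the form $g(s,a^i,a^k)$ with $i,k\in\mathcal N^+$. Then the steering pairs form an open subset of $\mathcal R^2$ whose complement has Lebesgue measure zero.*

*Proof.* Full rank at almost every point would not be enough, since the remaining points could form invariant walls or traps. We exclude them by showing that a loss of $c$ in rank imposes at least $c+1$ conditions on the features. The steps are:

1. **Lemma 1:** codimension bounds survive small perturbations.
2. **Lemma 2:** pairwise interactions rarely have a minimal polynomial of low degree.
3. **Lemma 3:** the codimension bound holds for affine vector fields.
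4. **Lemma 4:** the bound transfers to policy gradients.

We allow complex features, extending (2) linearly, and use standard dimension theory [13]. In particular, a cone has codimension at least $k$ if and only if some $k$-dimensional subspace meets it only at the origin.

**Lemma 1.** *Let the cones $\mathcal B_\tau$, $\tau\ge0$, be defined by a family of homogeneous polynomials whose coefficients are continuous at $\tau=0$. If $\operatorname{codim}\mathcal B_0\ge k$, then $\operatorname{codim}\mathcal B_\tau\ge k$ for all small $\tau$.*

*Proof.* Take a $k$-dimensional subspace that meets $\mathcal B_0$ only at zero. By compactness, finitely many of the defining polynomials have no common zero on its unit sphere. This remains true for small $\tau$. ∎

Fix $\theta\in\Omega$ and a basis as in Assumption 2. To each pair $\{e,e'\}$ assign one index $l$, with $(x_l,y_l)=(e,e')$. To each triple $\{e,e',e''\}$ assign two indices, with vectors $(e,e')$ and $(e+e',e'')$. If there are $m$ indices and $q$ triples, then $n=2m-q$. Define

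$$
H(\sigma)=\sum_{l=1}^m\sigma_l\,(x_ly_l^T+y_lx_l^T),\qquad\sigma\in\mathbb C^m .
$$

**Lemma 2.** *For $0\le k<n$, the cone $\mathcal V_k=\{\sigma:\mu(H(\sigma))\le n-k\}$ has codimension at least $k/2$.*

*Proof.* For an index set $J$, let $R_J$ be the complex span of the real vectors $x_l,y_l$, $l\in J$. Let $q(J)$ count the triples with both indices in $J$. Then $\dim R_J=2|J|-q(J)$, which is strictly increasing in $J$.

If $\sigma$ has support $J$, then $H(\sigma)=E\Sigma E^T$, where the columns of $E$ are a real basis of $R_J$ and $\Sigma$ is block diagonal. Its blocks have the forms

$$
\begin{pmatrix}0&\sigma_l\\ \sigma_l&0\end{pmatrix},\qquad
\begin{pmatrix}0&\sigma_l&\sigma_{l'}\\ \sigma_l&0&\sigma_{l'}\\ \sigma_{l'}&\sigma_{l'}&0\end{pmatrix},
$$

with nonzero determinants $-\sigma_l^2$ and $2\sigma_l\sigma_{l'}^2$. Since $E^TE$ is invertible, $H(\sigma)$ is invertible on $R_J$ and vanishes on its orthogonal complement. Put $\nu(\sigma)=\mu(H(\sigma)|_{R_J})$, with $\nu(0)=0$.

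We claim that every cone $\mathcal V\subset\mathbb C^m$ of dimension $d$ contains a point with

$$
\nu(\sigma)+q(\operatorname{supp}\sigma)\ge2d.\tag{6}
$$

Applied to $\mathcal V_k$, this gives $2d\le n-k+q=2m-k$, as required.

We prove (6) by induction on $d$. For $d=0$ take $\sigma=0$. For $d\ge1$, replace $\mathcal V$ by an irreducible component of dimension $d$, and choose a coordinate that does not vanish identically on it. Setting this coordinate to zero gives a cone of dimension $d-1$. That cone contains a point $\sigma^0$, with support $J_0$, such that $\nu(\sigma^0)+q(J_0)\ge2d-2$.

The points at which the chosen coordinate is nonzero are dense in $\mathcal V$ in the Euclidean topology. Hence there is a sequence $\sigma\to\sigma^0$ in $\mathcal V$ with constant support $J\supsetneq J_0$. Decompose $R_J=R_{J_0}\oplus R'$ orthogonally.

Along the sequence, $H(\sigma)|_{R_J}$ splits into two spectral parts. The first converges, in suitable bases, to the invertible map $H(\sigma^0)|_{R_{J_0}}$. Linear independence of matrix powers is an open condition, so its minimal polynomial eventually has degree at least $\nu(\sigma^0)$. The second part has dimension $\dim R'\ge1$ and eigenvalues tending to zero. The two spectra are disjoint, so the degrees add and $\nu(\sigma)\ge\nu(\sigma^0)+1$. This proves (6) if $q(J)>q(J_0)$.

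Suppose instead that $q(J)=q(J_0)$. It suffices to show that the second part is eventually not a scalar matrix. In this case $\dim R'=2|J\setminus J_0|$, so the projections $x'_l,y'_l$ onto $R'$, for $l\in J\setminus J_0$, form a real basis of $R'$. Put $\delta=\max_{l\in J\setminus J_0}|\sigma_l|$, which is positive and tends to zero. In real orthonormal bases,

$$
H(\sigma)|_{R_J}=\begin{pmatrix}H_{00}&H_{01}\\H_{01}^T&H_{11}\end{pmatrix},\qquad
H_{11}=\sum_{l\in J\setminus J_0}\sigma_l(x'_ly_l'^T+y'_lx_l'^T).
$$

Here $H_{00}$ tends to an invertible matrix, $H_{01}=O(\delta)$, and $\|H_{11}\|\ge\delta/K$.

Assume that the second part equals $\kappa I$ along a subsequence. Then $\kappa\to0$, and $H(\sigma)|_{R_J}-\kappa I$ has nullity $\dim R'$. Its Schur complement therefore vanishes:

$$
H_{11}=\kappa I+H_{01}^T(H_{00}-\kappa I)^{-1}H_{01}=\kappa I+O(\delta^2).
$$

The correction term is absent if $J_0$ is empty. A real unit vector $w\in R'$ orthogonal to all $x'_l$ satisfies $w^TH_{11}w=0$. Thus $\kappa=O(\delta^2)$ and $H_{11}=O(\delta^2)$, which contradicts $\|H_{11}\|\ge\delta/K$. ∎

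The condition "rank at most $n-c$" is the vanishing of all minors of order $n-c+1$ formed from iterated brackets. When the fields depend linearly on parameters, this condition defines a cone.

**Lemma 3.** *Let $1\le c\le n$. The cone of $(\sigma^1,\sigma^2,w_1,w_2)\in\mathbb C^{2m+2n}$ for which the fields $H(\sigma^1)\xi+w_1$ and $H(\sigma^2)\xi+w_2$ have rank at most $n-c$ at $\xi=0$ has codimension at least $c+1$.*

*Proof.* Fix matrices $H_1,H_2$ with $\mu(H_1)=n-k$. Every bracket of $H_1\xi+w_1$ and $H_2\xi+w_2$, evaluated at zero, is linear in $(w_1,w_2)$. So the pairs $(w_1,w_2)$ giving rank at most $n-c$ form a cone $\mathcal B(H_1,H_2)$. We show that

$$
\operatorname{codim}\mathcal B(H_1,H_2)\ge c+1-k.\tag{7}
$$

First let $H_2=0$. The fields and their brackets at zero span $\mathbb Cw_1+\mathcal K(w_2)$, where $\mathcal K(w)=\operatorname{span}\{H_1^lw:l\ge0\}$.

The set $\{w:\dim\mathcal K(w)\le r\}$ is the union of the kernels of $P(H_1)$, where $P$ ranges over the finitely many monic divisors of the minimal polynomial with $\deg P\le r$. Choose $w$ with $\dim\mathcal K(w)=n-k$. The vectors $H_1^lP(H_1)w$, $0\le l<n-k-\deg P$, are independent and lie in the range of $P(H_1)$. Each of these kernels therefore has codimension at least $n-k-r$.

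A point of $\mathcal B(H_1,0)$ falls into one of two cases.

- If $\dim\mathcal K(w_2)\le n-c-1$, it lies in a set of codimension at least $c+1-k$.
- If $\dim\mathcal K(w_2)=n-c$, then $w_1\in\mathcal K(w_2)$. It lies in a set of codimension at least $(c-k)+c\ge c+1-k$.

This proves (7) for $H_2=0$. By Lemma 1, the same bound holds for $\mathcal B(H_1,\tau H_2)$ with some $\tau>0$. Multiplying a field by $\tau$ does not change the rank, so this cone is the image of $\mathcal B(H_1,H_2)$ under $(w_1,w_2)\mapsto(w_1,\tau w_2)$. Hence (7) holds in general.

Now partition the pairs $(\sigma^1,\sigma^2)$ by the value of $k=n-\max\{\mu(H(\sigma^1)),\mu(H(\sigma^2))\}$. Each part is constructible and lies in $\mathcal V_k\times\mathcal V_k$, so it has codimension at least $k$ by Lemma 2. By (7), with the fields exchanged if necessary, the fibers over it have codimension at least $c+1-k$. The two bounds add to $c+1$. ∎

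**Lemma 4.** *For every $\theta\in\Omega$ and $1\le c\le n$, the cone of pairs $(g_1,g_2)\in(\mathcal R\otimes\mathbb C)^2$ for which $X_{g_1},X_{g_2}$ have rank at most $n-c$ at $\theta$ has codimension at least $c+1$.*

*Proof.* Let $e\in\mathcal T^i_s(\theta)$ be a basis vector, with $s$ the state of its group. Since $e$ is a combination of scores, there is a function $h_e$ on $\mathcal A^i$ whose mean under $\pi^i(\cdot|s)$ has gradient $e$ at $\theta$. After subtracting a constant, this mean at $\theta+\xi$ equals $e^T\xi+O(\|\xi\|^2)$.

For distinct $e,e'$ in the same group, let $g_e=h_e/d_\theta(s)$ and $g_{ee'}=h_eh_{e'}/d_\theta(s)$ at state $s$, and let both vanish at other states. Distinct agents act independently, so the mean of $h_eh_{e'}$ is the product of the means. By (2),

$$
X_{g_e}(\theta+\xi)=e+O(\|\xi\|),\qquad
X_{g_{ee'}}(\theta+\xi)=(ee'^T+e'e^T)\xi+O(\|\xi\|^2).
$$

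Taking linear combinations gives a linear map $(\sigma,w)\mapsto g(\sigma,w)\in\mathcal R\otimes\mathbb C$ with

$$
X_{g(0,w)}(\theta+\xi)=w+O(\|\xi\|),\qquad X_{g(\sigma,0)}(\theta+\xi)=H(\sigma)\xi+O(\|\xi\|^2).
$$

In the coordinates $\theta+\tau\xi$, the field $X_{g(\sigma,\tau w)}$ becomes $\tau^{-1}X_{g(\sigma,\tau w)}(\theta+\tau\xi)$. As $\tau\to0$, each of its Taylor coefficients at zero converges to that of $H(\sigma)\xi+w$.

By Lemmas 1 and 3, for some $\tau>0$ there is a $(c+1)$-dimensional space of tuples $(\sigma^1,\sigma^2,w_1,w_2)$ in which every nonzero tuple gives a pair $(g(\sigma^1,\tau w_1),g(\sigma^2,\tau w_2))$ of rank greater than $n-c$. Such a pair is nonzero. The image of this space is therefore a $(c+1)$-dimensional subspace that meets the cone only at the origin. ∎

We now finish the proof of Theorem 2. Openness follows from compactness of $\Theta$ and lower semicontinuity of the rank. Let $D=\dim\mathcal R^2$.

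Suppose a real pair has rank $n-c<n$ at some point. By Nagano's theorem [14], each point lies on an immersed submanifold whose tangent spaces are the values of the Lie algebra generated by the two analytic fields. The rank thus equals $n-c$ along a submanifold of $\Omega$ of dimension $n-c$. Some $n-c$ of the coordinates form a local chart on it, so it contains a point at which these coordinates are rational. Consequently, the pair lies in the projection onto $\mathcal R^2$ of

$$
Z=\{(\theta,g_1,g_2)\in(\Pi\cap\Omega)\times\mathcal R^2:\ \text{the rank at }\theta\text{ is at most }n-c\},
$$

where $\Pi$ is one of countably many affine subspaces of dimension $c$.

The set $Z$ is a common zero set of analytic functions, and is therefore a countable union of connected analytic submanifolds. Indeed, the zero set of a nonzero analytic function is covered by the regular zero sets of its partial derivatives of all orders, and one can restrict to these hypersurfaces and use induction on the dimension.

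On each such submanifold, consider a point where the projection to $\Pi$ has maximal rank. That rank is at most $c$. The local fibers are real manifolds of dimension at most $D-c-1$, by Lemma 4. So the submanifold has dimension at most $D-1$, and its projection onto $\mathcal R^2$ is null. A countable union of null sets is null, which proves Theorem 2. ∎

It remains to turn controllability into convergence. Coron [15] showed that time-varying feedback stabilizes driftless systems that satisfy the rank condition. Here we must also handle sampling noise, the projection, and an unobserved $\theta_t$.

**Theorem 3.** *Let Assumptions 1, 3, and 4 hold, and let $(f_1,f_2)$ be steering. For every interior point $\theta^*$ of $\Theta$ and every initialization, Algorithm 1 gives, almost surely,*

$$
\theta_t\to\theta^*,\qquad \max_i\|z^i_t-z^j_t\|\to0,\qquad z^j_t\to0 .
$$

*Moreover, $\|z^j_t\|\le\varepsilon$ and $\|z^j_{t+1}-z^j_t\|\le\varepsilon\alpha_{\theta,t}$. In particular, under Assumptions 1–4 and for almost every choice of $M\ge2$ reward features, every interior policy can be installed.*

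*Proof.* The bounds on the messages hold because the concatenation of the $u_k$ is $\varepsilon$-Lipschitz and vanishes at integer times. Write $\alpha_t=\alpha_{\theta,t}$. We establish three facts:

1. **Lemma 5:** the cooperative weights track the broadcast.
2. **Lemma 6:** the sampling noise averages out.
3. **Lemma 7:** the projection does not undo the adversary's progress.

**Lemma 5.** *Almost surely, $E_t:=\max_i\|z^i_t-z^j_t\|\to0$.*

*Proof.* Let $\beta_t=\alpha_{v,t}+\alpha_t$, and let $\mathbf e_t$ have entries $\|z^i_t-z^j_t\|$. The rewards, features, and $z^j_t$ are bounded, so (1) gives the entrywise inequality

$$
\mathbf e_{t+1}\le C_t\mathbf e_t+K\beta_t(1+E_t)\mathbf 1 .
$$

The $j$-th entry of $\mathbf e_t$ is zero. Iterating $B$ times, with $\bar\beta_t=\sum_{r=t}^{t+B-1}\beta_r$, we obtain

$$
E_{t+B}\le(1-\chi_t)E_t+K\bar\beta_t(1+E_t).
$$

Since $\mathbb E[(1-\chi_t)^2|\mathcal F_t]\le1-\eta$,

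$$
\|E_{t+B}\|_{L^2}\le\big(\sqrt{1-\eta}+K\bar\beta_t\big)\|E_t\|_{L^2}+K\bar\beta_t .
$$

The factor is eventually bounded by a constant less than one, and $\bar\beta_t$ is square summable. Hence $\sum_t\mathbb E[E_t^2]<\infty$. ∎

Below, $o(1)$ denotes a quantity that tends to zero almost surely, uniformly within a phase. By Lemma 5,

$$
\Delta^i_t=\big(f_1(s_t,a_t),f_2(s_t,a_t)\big)\ell_t+o(1).\tag{8}
$$

The step sizes in a phase sum to $1+o(1)$. Therefore

$$
\max_{t_k\le t\le t_{k+1}}\|\theta_t-\theta_{t_k}\|\le K\|u_k\|_\infty+o(1).\tag{9}
$$

**Lemma 6.** *Let $Y(\theta,\ell,s,a)$ be Lipschitz in $(\theta,\ell)$ for $\theta\in\Theta$ and $\|\ell\|\le\varepsilon$. Put $\bar Y(\theta,\ell)=\sum_{s,a}\omega_\theta(s,a)Y(\theta,\ell,s,a)$. Then $\sum_t\alpha_t\big(Y(\theta_t,\ell_t,s_t,a_t)-\bar Y(\theta_t,\ell_t)\big)$ converges almost surely.*

*Proof.* We use the Poisson equation method [16]. Let $\hat Y_t(s)=\sum_a\pi(a|s;\theta_t)Y(\theta_t,\ell_t,s,a)$ and

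$$
h_t=(I-P_{\theta_t}+\mathbf 1d_{\theta_t}^T)^{-1}\hat Y_t .
$$

Then $h_t$ is a bounded Lipschitz function of $(\theta_t,\ell_t)$, and $h_t-P_{\theta_t}h_t=\hat Y_t-\bar Y(\theta_t,\ell_t)\mathbf 1$. The expression multiplying $\alpha_t$ is the sum of

$$
\begin{aligned}
&Y(\theta_t,\ell_t,s_t,a_t)-\hat Y_t(s_t)+h_t(s_{t+1})-(P_{\theta_t}h_t)(s_t),\\
&h_t(s_t)-h_{t+1}(s_{t+1}),\qquad\text{and}\qquad h_{t+1}(s_{t+1})-h_t(s_{t+1}).
\end{aligned}
$$

The first is a bounded martingale difference, because $\ell_t$ is $\mathcal F_t$-measurable. Its series converges since $\sum\alpha_t^2<\infty$. The series of the second converges by summation by parts, since $\alpha_t$ decreases to zero. The third is almost surely $O(\alpha_t)$, by (8) and the bound on $\|\ell_{t+1}-\ell_t\|$. ∎

**Lemma 7.** *Almost surely, $U(\theta_{t_{k+1}})\le U(\Psi(\theta_{t_k},u_k))+o(1)$.*

*Proof.* In phase $k$, write

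$$
\theta_{t+1}=\theta_t+\alpha_tX(\theta_t)\ell_t+\zeta_t+\kappa_t,
$$

where $\kappa_t$ is the correction made by the projection. By (8) and Lemma 6, the partial sums $S_t=\sum_{t_k\le r<t}\zeta_r$ are $o(1)$. Let $Q_k$ be the sum of $\|\kappa_t\|$ over the phase. Each correction is no longer than the unprojected step, so $Q_k\le K\varepsilon+o(1)$.

The projection satisfies $\kappa_t^T(x-\theta_{t+1})\ge0$ for all $x\in\Theta$. Taking $x=\theta^*-\rho\kappa_t/\|\kappa_t\|$ when $\kappa_t\ne0$ gives

$$
\kappa_t^T(\theta_{t+1}-\theta^*)\le-\rho\|\kappa_t\|.
$$

Apply $\|y_{t+1}\|^2-\|y_t\|^2\le2y_{t+1}^T(y_{t+1}-y_t)$ to $y_t=\theta_t-S_t-\theta^*$ and sum over the phase. This yields

$$
U(\theta_{t_{k+1}})\le U(\theta_{t_k})+\sum_t\alpha_tG(\theta_t)\ell_t-2\rho Q_k+o(1).\tag{10}
$$

Let $x$ solve (4) from $\theta_{t_k}$ with input $u_k$. The inputs are uniformly Lipschitz, so the accumulated Euler error is $o(1)$. The discrete Gronwall inequality then gives $\|\theta_t-x(T_t-k)\|\le e^{\Lambda\varepsilon}Q_k+o(1)$ throughout the phase. Hence

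$$
\sum_t\alpha_tG(\theta_t)\ell_t\le\int_0^1G(x)u_k\,d\tau+\Lambda\varepsilon e^{\Lambda\varepsilon}Q_k+o(1).
$$

The integral equals $U(x(1))-U(\theta_{t_k})$. Substituting into (10) and using (5) proves the lemma. ∎

To finish the proof of Theorem 3, define

$$
W(\theta)=\min_{u\in\mathcal U}U\big(\Psi(\theta,\varrho(\theta)u)\big).
$$

This function is continuous on $\Theta$, and $W\le U$. We claim that $W(\theta)<U(\theta)$ for $\theta\ne\theta^*$.

We use the local form of the Chow–Rashevskii theorem [17, Section 3.2]. If the rank at $\theta$ is $n$, then for every $\delta>0$, the endpoints of concatenations of at most $2n$ arcs of $\pm X_{f_1},\pm X_{f_2}$, each of duration at most $\delta$, cover a neighborhood of $\theta$. An arc of duration $\tau$ is produced in (4) by a triangular pulse of base $1/(2n)$ and slope $16n^2\tau$. For $\delta=\varrho(\theta)/(16n^2)$, all these endpoints are thus reached by inputs in $\varrho(\theta)\mathcal U$. Some of them are closer to $\theta^*$ than $\theta$ is, which proves the claim.

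Now let $k$ be odd. By (9), $\theta_t=\theta_{t_k}+o(1)$ during phase $k-1$. Lemma 6 gives $\hat\omega_k=\omega_{\theta_{t_k}}+o(1)$. The map $\theta\mapsto\omega_\theta$ is continuous and injective on the compact set $\Theta$, so $\hat\theta_k=\theta_{t_k}+o(1)$. Lemma 7, the uniform continuity of $\Psi$ and $W$, and (9) for phase $k+1$ now imply

$$
U(\theta_{t_{k+2}})\le W(\theta_{t_k})+o(1).\tag{11}
$$

Given $\delta>0$, compactness provides $\beta\in(0,\delta]$ with $U-W\ge\beta$ on $\Theta\cap\{U\ge\delta\}$. Eventually the error in (11) is below $\beta/2$. From then on, $U(\theta_{t_k})$ decreases by at least $\beta/2$ between odd indices whenever it is at least $\delta$, and it cannot jump from below $\delta$ to above $2\delta$. Thus $U(\theta_{t_k})\to0$ along odd $k$. It follows that $\hat\theta_k\to\theta^*$ and $\|u_k\|_\infty\to0$. By (9), $\theta_t\to\theta^*$. ∎

## IV. Examples

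*A target that no reward in the class favors.* Take one state and three cooperative agents with actions $a^i=\pm1$. Let $\pi^i(a^i)=(1+a^i\theta^i)/2$ and $\Theta=[-0.999,0.999]^3$, where superscripts index agents. For $f_1=a^1$ and $f_2=a^3+a^1a^2$,

$$
X_{f_1}=(1,0,0),\qquad X_{f_2}=(\theta^2,\theta^1,1),\qquad[X_{f_1},X_{f_2}]=(0,1,0),
$$

so the pair is steering. This is a relative of Brockett's integrator, which also appears in a three-learner example in [10]. Announcing $f_1,f_2,-f_1,-f_2$ for time $\tau$ each moves the unprojected mean dynamics by

$$
\big(\tau(1-\cosh\tau),\ \tau\sinh\tau,\ 0\big),
$$

although the announced reward integrates to zero.

Consider the joint action $(1,-1,1)$. Flipping $a^2$ changes the reward $\lambda_1f_1+\lambda_2f_2$ by $2\lambda_2$, and flipping $a^3$ changes it by $-2\lambda_2$. So this action is not an equilibrium of any reward in the class that depends on agents 2 and 3. Yet Theorem 3 with $\theta^*=(0.99,-0.99,0.99)$ makes the network converge to a policy that plays it with probability above $0.98$.

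*One input is not enough.* If only one weight in (3) is nonzero, every interior trajectory remains on a single integral curve. The number two in Theorem 2 is therefore optimal.

*One cooperative agent is not enough.* Let a single cooperative agent use tabular softmax, so that $\pi(b|s)=e^{\theta_{s,b}}/Z_s$ with $\sum_b\theta_{s,b}=0$. Let $Q(s,b)$ be $\lambda^Tf+v^T\varphi'$ averaged over the adversary's action, and let $\bar Q(s)$ be its mean under $\pi$. Then (3) reads $\dot\theta_{s,b}=d_\theta(s)\pi(b|s)(Q(s,b)-\bar Q(s))$, and hence

$$
\frac{d}{d\tau}e^{-\theta_{s,b}}=-\frac{d_\theta(s)}{Z_s}\big(Q(s,b)-\bar Q(s)\big).
$$

If the agent has more than $M+L+1$ actions, some $w\ne0$ is orthogonal to $\mathbf 1$ and to all $M+L$ averaged features at $s$. The nonconstant function $\sum_bw_be^{-\theta_{s,b}}$ is then conserved by (3) under every broadcast, so no pair of features is steering. By Theorem 2, adding a second cooperative agent with the same policy class makes almost every pair of features of the joint action steering.

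## V. Conclusion and future work

A small set of shared features restricts the objectives that an adversary can announce, but generically it does not restrict the policies that the adversary can install. Two slowly varying weights suffice, because the interaction between agents supplies the missing directions.

The result is asymptotic. We give no convergence rate and no efficient way to compute the inputs, and steering through long brackets may be very slow. Structured features can also lie in the exceptional set. This is the case for reward features that ignore the actions, as the reward model in the simulations of [2] does, and then only the critic weights can move the mean dynamics. It remains open how the time required by the attack scales with $n$, and how much steering survives resilient aggregation [3], under which the adversary can no longer hold the consensus value at zero.

## References

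[1] K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Başar, "Fully decentralized multi-agent reinforcement learning with networked agents," *ICML*, 2018.

[2] M. Figura, K. C. Kosaraju, and V. Gupta, "Adversarial attacks in consensus-based multi-agent reinforcement learning," arXiv:2103.06967, 2021.

[3] M. Figura, Y. Lin, J. Liu, and V. Gupta, "Resilient consensus-based multi-agent reinforcement learning with function approximation," arXiv:2111.06776, 2021.

[4] H. Lee and D. Panagou, "Fully Byzantine-resilient multi-agent reinforcement learning," arXiv:2609.25701, 2026.

[5] Y. Ma, X. Zhang, W. Sun, and X. Zhu, "Policy poisoning in batch reinforcement learning and control," *NeurIPS*, 2019.

[6] J. Huang, V. Thoma, Z. Shen, H. H. Nax, and N. He, "Learning to steer Markovian agents under model uncertainty," arXiv:2407.10207, 2024.

[7] I. Canyakmaz, I. Sakos, W. Lin, A. Varvitsiotis, and G. Piliouras, "Learning and steering game dynamics towards desirable outcomes," arXiv:2404.01066, 2024.

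[8] J. E. Aguilar Escamilla, H. Hong, J. Li, H. Zhao, X. Zhang, S. Hong, and H. Wang, "When can you poison rewards? A tight characterization of reward poisoning in linear MDPs," arXiv:2604.10062, 2026.

[9] V. Raju and P. S. Krishnaprasad, "Lie algebra structure of fitness and replicator control," arXiv:2005.09792, 2020.

[10] H. Zhang, S. Du, and R. Dong, "A controllability perspective on steering follow-the-regularized-leader learners in games," arXiv:2603.27081, 2026.

[11] C. Lobry, "Une propriété générique des couples de champs de vecteurs," *Czechoslovak Math. J.*, vol. 22, 1972.

[12] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

[13] D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*. Springer, 1976.

[14] T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," *J. Math. Soc. Japan*, vol. 18, 1966.

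[15] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Systems*, vol. 5, 1992.

[16] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[17] A. Agrachev, D. Barilari, and U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*. Cambridge University Press, 2019.
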